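# A FOURTH-POWER LAW FOR NOISE-FREE ADAM: THE CRITICAL LEARNING RATE AND ITS COLLAPSE AT $\beta_2=\beta_1^4$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent heavy-tailed lower bound for Adam uses a rare noise impulse to throw the iterate up a bank. We ask whether the objective can supply the impulse itself, so that Adam with exact gradients falls down a cliff, climbs a higher bank, and repeats. To answer this, we determine the critical learning rate of Adam on $L$-smooth lower-bounded objectives, up to universal constants, for every pair $(\beta_1,\beta_2)$. With $\rho=\log\beta_2/\log\beta_1$ and denominator offset $\epsilon$, it is
$$\frac{\epsilon}{L}\min\Big\{1,\ (1-\beta_1)\,(1-4/\rho)_+^{-5/2}\Big\}.$$
Below this scale, the gradients are square summable in every dimension. Above it, the loss tends to $+\infty$ on some objective of at most two variables, from an open set of starting points. For $\beta_2\ge\beta_1^4$, the critical rate tends to exactly $4\epsilon/L$ as $\beta_1\to1$. For each fixed $\rho>4$, it tends to zero, already in one dimension. As a consequence, the standard sufficient condition for convergence of the Adam differential equation is also necessary.

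## 1 INTRODUCTION

Anonymous (2026) separates Muon from Adam under heavy-tailed noise. In that comparison, Adam keeps $\beta_2$ fixed and may send $\beta_1$ to one. A central construction (Lemma C.7 there) injects one large noise impulse. The second moment soon forgets it, while the first moment carries the iterate up a bank. The same work also has two noise-free constructions. Its Lemma C.4 gives a lower bound that decays with the horizon at moderate learning rates, and its Lemma C.5 gives non-convergence at large ones.

These constructions suggest a question. A short, steep drop in the objective also acts as an impulse. Unlike noise, it must be paid for by a loss of height. *Can the bank be higher than the cliff?* If it can, a staircase of cliffs and banks makes Adam climb forever with exact gradients and a small learning rate.

The answer depends on two numbers,
$$\rho=\frac{\log\beta_2}{\log\beta_1},\qquad \Gamma=\frac{\gamma L}{\epsilon},$$
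where $\gamma$ is the learning rate. The first is the ratio of the two memory lengths. The second is the largest effective learning rate, in units of $1/L$. In the limit $\beta_1\to1$, Adam converges on all smooth lower-bounded objectives when $\rho\le4$ and $\Gamma<4$. It can climb forever when either number exceeds four.

The condition $\rho\le4$ is known to be sufficient in continuous time (Belotto da Silva & Gazeau, 2020; Barakat & Bianchi, 2021). To our knowledge, neither its necessity nor the worst-case critical learning rate was known.

**Contributions.**

1. We prove matching bounds on the critical learning rate for all $\beta_1,\beta_2\in(0,1)$. The transition has exponent $5/2$ and occupies the window $\rho-4\asymp(1-\beta_1)^{2/5}$.
2. For $\beta_2\ge\beta_1^4$, we identify the limiting constant $4$, twice the gradient-descent threshold.
3. For $\rho>4$, we construct a scalar staircase on which the loss rises by order $L\gamma^2/(1-\beta_1)$ per step. For small $\epsilon$, it improves the decaying noise-free lower bound of Anonymous (2026) to a constant.

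## 2 Problem Setup

### 2.1 Adam

We use Adam (Kingma & Ba, 2014) without bias correction, as in Anonymous (2026). Fix $\gamma,\epsilon>0$ and $\beta_1,\beta_2\in(0,1)$. With $m_0=v_0=0$ and $g_t=\nabla f(x_t)$, the coordinatewise recursion is
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\gamma m_t}{\sqrt{v_t}+\epsilon}.$$
We write $\beta=\beta_1$, $h=1-\beta_1$ and $\Delta_t=x_{t+1}-x_t$. Vector norms are Euclidean.

### 2.2 Objectives and outcomes

Let $\mathcal F_L$ be the class of lower-bounded functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, for any finite $d$.

Adam **converges** on $f$ if $\sum_t\|\nabla f(x_t)\|^2<\infty$ for every $x_1$. The average gradient norm over $T$ steps is then $\mathcal O(T^{-1/2})$.

Adam **climbs** $f$ if $\liminf_T f(x_T)/T>0$ for every $x_1$ in some open ball. This rules out $\nabla f(x_t)\to0$, since vanishing gradients force vanishing increments of $f$.

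## 3 Main Results

### 3.1 The critical learning rate

Put $\Psi=1$ if $\rho\le4$, and $\Psi=\min\{1,\ h(1-4/\rho)^{-5/2}\}$ if $\rho>4$.

**Theorem 1 (Critical learning rate).** *There are universal constants $c,C>0$ such that, for all parameters:*

*(a) if $\Gamma\le c\Psi$, Adam converges on every $f\in\mathcal F_L$;*

*(b) if $\Gamma\ge C\Psi$, Adam climbs some $f\in\mathcal F_L$ with $d\le2$.*

**Theorem 2 (The constant four).** *If $\beta_2\ge\beta_1^4$ and*
$$\Gamma<\max\Big\{1+\beta_1,\ \frac{(1+\beta_1)(1+\beta_1^2)}{1+\beta_1-\beta_1^3}\Big\},\tag{1}$$
*then Adam converges on every $f\in\mathcal F_L$. If $\Gamma>4$, then for all $\beta_1,\beta_2$ Adam climbs some scalar $f\in\mathcal F_L$.*

The right side of (1) tends to $4$ as $\beta_1\to1$. At the default $(0.9,0.999)$, the worst-case threshold for $\Gamma$ lies between $2.93$ and $4$. The local stability threshold at a minimum of curvature $L$ is $2(1+\beta_1)/(1-\beta_1)=38$.

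### 3.2 A scalar staircase

**Theorem 3 (Climbing at small learning rates).** *For each $\rho_0>4$ there are $c,C>0$ with the following property. If $\rho\ge\rho_0$, $h\le c$ and $\Gamma\ge Ch$, then some scalar $f\in\mathcal F_L$ satisfies*
$$\liminf_{T\to\infty}\frac{f(x_T)}T\ge\frac{cL\gamma^2}{1-\beta_1},\qquad \liminf_{T\to\infty}\frac1T\sum_{t=1}^T|f'(x_t)|\ge\frac{cL\gamma}{1-\beta_1}$$
*for all $x_1$ in an open interval.*

The constants do not depend on $\epsilon$, so the theorem covers arbitrarily small offsets. For fixed $\beta_2$, the initial gap can also be bounded uniformly.

**Corollary 1 (Unit initial gap).** *There are a universal $\epsilon_0>0$ and, for each $\beta_2$, a constant $c(\beta_2)>0$ with the following property. If $\epsilon\le\epsilon_0$ and $8h\le\gamma\le c(\beta_2)/h$, then there are a scalar $f\in\mathcal F_1$ and a start with $f(x_1)-\inf f\le1$ such that $f(x_t)\to\infty$ and $\liminf_TT^{-1}\sum_{t\le T}|f'(x_t)|\ge\epsilon_0$.*

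For $h\lesssim\gamma\lesssim1$, Lemma C.4 of Anonymous (2026) gives the lower bound $c(1+hT)^{-1/2}$, on an objective that depends on $T$. Corollary 1 shows that Adam need not converge at all in this range.

**Corollary 2 (The Adam differential equation).** *Let $b>4a>0$ and $\epsilon>0$. There is a coercive $f:\mathbb R\to\mathbb R$ with Lipschitz derivative for which*
$$\dot x=-\frac m{\sqrt v+\epsilon},\qquad \dot m=a(f'(x)-m),\qquad \dot v=b(f'(x)^2-v)$$
*has a solution with $m(0)=v(0)=0$ along which $f\to\infty$.*

**Comparison with Muon.** Muon has no such transition. With exact gradients, its momentum is $U_t=\beta U_{t-1}+hg_t$ and its direction is $\mathrm{polar}(\beta U_t+hg_t)$. The polar map is a subgradient of the nuclear norm, hence monotone, so
$$\langle g_t,\mathrm{polar}(\beta U_t+hg_t)\rangle\ge\langle g_t,\mathrm{polar}(U_t)\rangle\ge(\|U_t\|_*-\|U_{t-1}\|_*)/h.$$
This is the Lyapunov mechanism of Chen et al. (2024). With step $\eta$ and smaller matrix dimension $r$, the loss therefore rises by at most $Lr\eta^2T/2$ in $T$ steps, whatever the memory length.

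## 4 Proof Sketch

Complete arguments are in Appendices A–C.

### 4.1 Why the threshold is four

Measure time in units of $1/h$ and height in units of $\gamma/h$, and ignore $\epsilon$. A cliff of slope $G$, crossed in a short time $\tau$, leaves $m\approx G\tau$ and $\sqrt v\approx G\sqrt\tau$. The large denominator makes the crossing slow, so the height lost is only about $G\tau^{3/2}$.

On a plateau, $m$ decays at rate $1$ and $\sqrt v$ at rate $\rho/2$. They meet at size $G\tau^{1+1/(\rho-2)}$. A gentle bank then converts the remaining momentum into a height of that order. For small $\tau$, the gain exceeds the loss when $1/(\rho-2)<1/2$, that is, when $\rho>4$.

### 4.2 Why the exponent is $5/2$

Let $\theta=\rho-4$ be small and $L=\epsilon=1$. The kinetic energy $m^2/(1+\sqrt v)$ grows for free only when $\sqrt v\gtrsim1/\theta$ and the gradient is small. The objective must therefore keep $v$ large without spending much energy on $m$.

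Ripples of slope $1/\theta$ and frequency $1/\theta$ do this. They change the gradient by $h/\theta^2$ per step, while the iterate moves by $\gamma\sqrt\theta$. Smoothness then requires $\gamma\gtrsim h\theta^{-5/2}$. Two coordinates attain this scale by taking turns. For the converse, an interpolation inequality (Lemma B.2) shows that no gradient sequence charges $v$ more cheaply.

## 5 Related Work

**Energy methods for Adam.** Belotto da Silva & Gazeau (2020) and Barakat & Bianchi (2021) prove continuous-time convergence under conditions equivalent to $b\le4a$ or its strict form. They add a kinetic term proportional to $m^2/(\epsilon+\sqrt v)$ to the loss. Barakat & Bianchi (2020) use a discrete version for effective steps below $2/L$, under a restriction linking the two memories. Our identity (A.3) is a form of this energy balance. De et al. (2018) analyze deterministic Adam with small $\beta_1$.

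**Local stability and particular losses.** The linear threshold appears in Bock & Weiß (2019) and Cohen et al. (2022). Bai et al. (2026), Tang et al. (2026) and Fong & Yang (2026) study oscillations and $(\beta_1,\beta_2)$ phases on model losses. Our thresholds are global and hold over the whole smooth class.

**Counterexamples.** The failures in Reddi et al. (2018) and Zhang et al. (2022) use changing or sampled losses. Toint (2023) gives a noise-free example with a constant gradient along the iterates. Lemma C.2 below combines that example with the tents of Anonymous (2026) and tracks the constant. From the latter work we also take the impulse-and-bank picture, and the method of prescribing oscillating gradients and then interpolating an objective. Goujaud et al. (2023) use interpolation to construct heavy-ball cycles.

## 6 Conclusion

With a long first memory and small steps, an objective can repeatedly lift Adam exactly when the first memory is more than four times the second. Across this boundary, the safe learning rate falls from about $4\epsilon/L$ to order $(1-\beta_1)\epsilon/L$. These are worst-case statements about nonconvex objectives. We have not determined the best constants in Theorem 1, the transition exponent in dimension one, or the threshold for convex objectives.

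## A Preliminaries

**Scaling.** For $u>0$, replacing $f$ by $y\mapsto Lu^{-2}f(uy/L)$ changes $(L,\gamma,\epsilon)$ to $(1,\gamma L/u,\epsilon/u)$. We call $u$ the gradient unit. Unless stated otherwise we take $u=\epsilon$, so that $L=\epsilon=1$ and $\gamma=\Gamma$.

**Smoothness.** Every $f\in\mathcal F_1$ satisfies
$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2,\tag{A.1}$$
$$f(y)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+\tfrac14\|y-x\|^2-\tfrac14\|\nabla f(y)-\nabla f(x)\|^2.\tag{A.2}$$
Inequality (A.2), due to Wells (1973), is the usual cocoercivity inequality for the convex 2-smooth function $f+\frac12\|\cdot\|^2$.

**Energy balance.** For one coordinate, set $g_t=m_t=v_t=0$ for $t\le0$, and write
$$s_t=\sqrt{v_t},\qquad D_t=\epsilon+s_t,\qquad w_t=1/D_t,\qquad k_t=w_{t-1}-\beta^2w_t.$$
Squaring $\beta m_{t-1}=m_t-hg_t$ gives $2hg_tm_t=m_t^2-\beta^2m_{t-1}^2+h^2g_t^2$. Hence, for $T_0<T$,
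$$2h\sum_{t=T_0+1}^Tg_tm_tw_t=m_T^2w_T-m_{T_0}^2w_{T_0}+\sum_{t=T_0+1}^T\big(m_{t-1}^2k_t+h^2g_t^2w_t\big).\tag{A.3}$$
Put $E_T=\sum_{t\le T}\|\Delta_t\|^2$.

**Lemma A.1 (Convergence criterion).** *If $f(x_{T+1})+cE_T$ is bounded above for some $c>0$, then $\sum_t\|g_t\|^2<\infty$.*

*Proof.* Since $f$ is bounded below, both $E_T$ and $f(x_T)$ are bounded. The inequality $\|\nabla f\|^2\le2(f-\inf f)$ bounds the gradients, and therefore the denominators. Thus $m_t=-D_t\Delta_t/\gamma$ is square summable, and so is $g_t=(m_t-\beta m_{t-1})/h$. □

## B Convergence Proofs

### B.1 A bound for arbitrary memories

The first bound is the standard momentum-tracking argument.

**Lemma B.1.** *If $\gamma<2h/(1+\beta)$, Adam converges on every $f\in\mathcal F_1$.*

*Proof.* The identity $g_t-m_t=\beta(g_{t-1}-m_{t-1})+\beta(g_t-g_{t-1})$ gives
$$\|g_t-m_t\|\le\beta^t\|g_1\|+\sum_{j<t}\beta^{t-j}\|\Delta_j\|.$$
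Also $\langle m_t,\Delta_t\rangle\le-\|\Delta_t\|^2/\gamma$. Summing (A.1) and using Young's convolution inequality,
$$f(x_{T+1})-f(x_1)\le-\Big(\frac1\gamma-\frac\beta h-\frac12\Big)E_T+\|g_1\|\sqrt{E_T/h}.$$
The quantity in parentheses is positive, so Lemma A.1 applies. □

### B.2 Convergence in Theorem 2

Suppose $\beta_2\ge\beta^4$. Then $D_t\ge\beta^2D_{t-1}+1-\beta^2$, which yields
$$k_t\ge\frac{1-\beta^2}{D_{t-1}(\beta^2D_{t-1}+1-\beta^2)}\ge(1-\beta^2)w_{t-1}^2,\qquad k_t\ge(1-\beta^2)w_{t-1}w_t\ge\beta^2(1-\beta^2)w_t^2.$$
Sums below run over $1\le t\le T$. The first bound and (A.3) give
$$2\sum g_tm_tw_t\ge(1+\beta)\sum m_t^2w_t^2+h\sum g_t^2w_t.\tag{B.1}$$
Next, $2\beta hg_{t+1}m_t=m_{t+1}^2-\beta^2m_t^2-h^2g_{t+1}^2$. Since $w_0=1$,
$$\sum w_t(m_{t+1}^2-\beta^2m_t^2)\ge\sum k_tm_t^2-m_1^2.$$
The second bound on $k_t$ and $m_1=hg_1$ now give
$$2\sum g_{t+1}m_tw_t\ge\beta(1+\beta)\sum m_t^2w_t^2-\frac h\beta\sum g_{t+1}^2w_t-\frac h\beta g_1^2.\tag{B.2}$$

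Put $\kappa=(\beta-\gamma h)_+$. Adding $1-\kappa$ times (A.1) to $2\kappa$ times (A.2),
$$(1+\kappa)\big(f(x_{t+1})-f(x_t)\big)\le\langle g_t+\kappa g_{t+1},\Delta_t\rangle+\tfrac12\|\Delta_t\|^2-\tfrac\kappa2\|g_{t+1}-g_t\|^2.$$
Sum over $t$ and apply (B.1) and (B.2) in each coordinate. This gives
$$2(1+\kappa)\big(f(x_{T+1})-f(x_1)\big)\le-\Big(\frac{(1+\beta)(1+\kappa\beta)}\gamma-1\Big)E_T+\gamma h\|g_1\|^2-R,$$
where $R$ is the sum, over times and coordinates, of
$$z_tg_t^2+\kappa(g_{t+1}-g_t)^2-\frac{\kappa z_t}\beta g_{t+1}^2,\qquad z_t=\gamma hw_t.$$
Each such term is nonnegative. This is clear if $\kappa=0$. Otherwise the first two summands total at least $\kappa z_tg_{t+1}^2/(\kappa+z_t)$, and $\kappa+z_t\le\beta$.

By Lemma A.1, Adam converges whenever $\gamma<(1+\beta)(1+\kappa\beta)$. The inequalities $\kappa\ge0$ and $\kappa\ge\beta-\gamma h$ give the two terms in (1). □

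### B.3 Convergence in the transition window

Throughout this subsection, $h\le1/2$ and $0<\theta=\rho-4\le1/256$. We consider one coordinate with an arbitrary input sequence $g_t$. Constants $c,C$ are universal.

Put $n=\lceil1/\log(1/\beta)\rceil$ and $q=\beta^n$. Then
$$e^{-2}\le q\le e^{-1},\qquad \tfrac12\le hn\le2,\qquad h\le1-\beta_2\le5h.$$
Define
$$\mu_t=(m_{t-1}^2+h^2g_t^2)^{1/2},\qquad b_t=\mu_t^2g_t^2w_t^3.$$
For a block of $n$ consecutive indices $i$, let
$$Z^2=\frac1n\sum g_i^2,\qquad I=\frac1n\sum\mu_i^2g_i^2,\qquad B=\frac1n\sum b_i,\qquad J=n\sum(g_i-g_{i-1})^2.$$

**Lemma B.2 (Large gradients create momentum or oscillate).** *Every block satisfies $Z^6\le CI(J+Z^2)$.*

*Proof.* Assume $Z>0$. Put $K=(J+Z^2)^{1/2}$ and $\ell=\max\{1,\lfloor nZ/(6K)\rfloor\}$, so that $h\ell\ge Z/(24K)$. Partition the block into intervals with lengths in $[\ell,2\ell-1]$. Call an interval $Q$ steady if the oscillation of $g$ on $Q$ is at most half of $\bar g=\max_Q|g|$.

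If $\ell=1$, all intervals are steady. If $\ell>1$, Cauchy–Schwarz gives $\sum_Qg_i^2\le16\ell^2\sum_Q(g_i-g_{i-1})^2$ on each unsteady interval. These contributions total at most $16\ell^2J/n\le nZ^2/2$. In both cases the steady intervals carry at least half of $\sum g_i^2$, so
$$\sum_{\rm steady}g_i^4\ge nZ^4/4.$$

Let $Q=\{i_0+1,\dots,i_0+|Q|\}$ be steady. There $g_i$ has constant sign and magnitude at least $\bar g/2$. The numbers $\beta^{i_0-i}m_i$, for $i_0\le i<i_0+|Q|$, are therefore monotone with gaps at least $h\bar g/2$. Their squares sum to at least $(h\bar g/2)^2|Q|(|Q|^2-1)/12$. Using $\beta^n\ge e^{-2}$ and adding the terms $h^2g_i^2$, we obtain $\sum_Q\mu_i^2\ge ch^2\bar g^2|Q|^3$. Hence
$$\sum_Q\mu_i^2g_i^2\ge c(h\ell)^2\sum_Qg_i^4.$$
Summing over the steady intervals gives $I\ge cZ^6/K^2$. □

For a time $t$, let $Z_j,I_j,B_j,J_j$ refer to the block $(t-(j+1)n,\ t-jn]$, where $j\ge0$. Put
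$$\bar B_t=\sum_jq^{j/8}B_j,\qquad \bar J_t=\sum_jq^{j/8}J_j.$$

**Lemma B.3 (Momentum at a time of small gradient).** *If $s_t\ge1$ and $|g_t|\le s_t/2$, then*
$$m_{t-1}^2\le CD_t^{3/4}\,\bar B_t^{3/4}\,\bar J_t^{1/4}.$$

*Proof.* **Step 1 (Past gradients).** For $i$ in block $j$,
$$|g_i-g_t|\le\sum_{l\le j}J_l^{1/2}\le Cq^{-j/16}\bar J_t^{1/2}.$$
The weights $(1-\beta_2)\beta_2^{t-i}$, over all integers $i\le t$, sum to one. Block $j$ has total weight at most $q^{4j}$. Minkowski's inequality therefore gives $s_t\le|g_t|+C\bar J_t^{1/2}$. Since $|g_t|\le s_t/2$, we get $|g_t|\le C\bar J_t^{1/2}$. Thus
$$J_j+Z_j^2\le Cq^{-j/8}\bar J_t.\tag{B.3}$$

**Step 2 (Past denominators).** Let $Z_*=\max_jq^{j/8}Z_j$, which is attained because only finitely many $Z_j$ are nonzero. For $i$ in block $j$,
$$v_i\le C\sum_{l\ge j}q^{4(l-j)}Z_l^2\le Cq^{-j/4}Z_*^2.$$
Taking $i=t$ shows $Z_*\ge c$. Consequently
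$$D_i\le Cq^{-j/8}Z_*.\tag{B.4}$$
On a block attaining $Z_*$, this reads $D_i\le CZ_j$, so $I_j\le CZ_j^3B_j$. Lemma B.2 and (B.3) then give $Z_j^3\le Cq^{-j/4}\bar B_t\bar J_t$ on that block. Hence
$$Z_*^3\le C\bar B_t\bar J_t.\tag{B.5}$$

**Step 3 (Present momentum).** We have $m_i^2-\beta^2m_{i-1}^2=hg_i(m_i+\beta m_{i-1})\le3h\mu_i|g_i|$. Unrolling this and applying Cauchy–Schwarz on each block,
$$m_{t-1}^2\le C\sum_jq^{2j}I_j^{1/2}\le C\sum_jq^{2j}B_j^{1/2}\max_{i\in\text{block }j}D_i^{3/2}.$$
Since $D_{i+1}\ge\sqrt{\beta_2}\,D_i$, we also have $D_i\le Cq^{-\rho j/2}D_t$ on block $j$. Use this bound for one factor $D_i^{3/4}$ and (B.4) for the other. With $B_j\le q^{-j/8}\bar B_t$, this gives
$$m_{t-1}^2\le CD_t^{3/4}Z_*^{3/4}\bar B_t^{1/2}\sum_jq^{(2-3\rho/8-3/32-1/16)j}.$$
The coefficient of $j$ exceeds $1/4$, so the series is bounded. Now apply (B.5). □

**Proposition B.4 (Work inequality).** *For every input sequence and every $T$,*
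$$\sum_{t\le T}g_tm_tw_t\ge\frac14\sum_{t\le T}m_t^2w_t^2-\frac{C\theta^5}{h^2}\sum_{t\le T}(g_t-g_{t-1})^2.$$

*Proof.* Put $\lambda=\sqrt{\beta_2}\ge1/8$ and $\hat w_t=1/(1+\lambda s_{t-1})$. Then $\max\{w_{t-1},w_t\}\le\hat w_t\le8w_{t-1}$. Since $\beta^2-\lambda\le\theta h$,
$$w_{t-1}-\beta^2\hat w_t=w_{t-1}\hat w_t\big[1-\beta^2-(\beta^2-\lambda)s_{t-1}\big]\ge h\hat w_t(w_{t-1}-\theta).$$
Since $s_t^2-\lambda^2s_{t-1}^2\ge hg_t^2$,
$$\beta^2(\hat w_t-w_t)=\beta^2\hat w_tw_t(s_t-\lambda s_{t-1})\ge\tfrac18h\hat w_tg_t^2w_t^2.$$
The two left sides add to $k_t$. Define $\mathcal P=\{t\le T:\ w_{t-1}<2\theta,\ g_t^2w_t^2<16\theta\}$. Outside $\mathcal P$, half of one of the positive terms absorbs $-\theta$. Therefore
$$k_t/h\ge\tfrac12w_{t-1}^2+\tfrac1{16}g_t^2w_t^3-\theta\hat w_t\mathbf 1_{\{t\in\mathcal P\}}.$$
Insert this in (A.3). The inequality $hg_t^2w_t^2\le1$ gives $hg_t^2w_t\ge h^2g_t^4w_t^3$, and so
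$$2\sum_{t\le T}g_tm_tw_t\ge\frac12\sum_{t\le T}m_t^2w_t^2+\frac1{16}\sum_{t\le T}b_t-\theta\sum_{t\in\mathcal P}m_{t-1}^2\hat w_t.\tag{B.6}$$

Let $t\in\mathcal P$. Then $w_t\le16\theta\le1/16$, so $s_t\ge1$ and $|g_t|\le D_t/4\le s_t/2$. It follows that $v_t\le v_{t-1}$, whence $\hat w_t\le8w_t$. Lemma B.3 and Young's inequality give, for every $\eta>0$,
$$\theta m_{t-1}^2\hat w_t\le C\theta^{5/4}\bar B_t^{3/4}\bar J_t^{1/4}\le\eta\bar B_t+C\eta^{-3}\theta^5\bar J_t.$$
Finally,
$$\sum_{t\le T}\bar B_t\le C\sum_{t\le T}b_t,\qquad \sum_{t\le T}\bar J_t\le Cn^2\sum_{t\le T}(g_t-g_{t-1})^2.$$
For a small universal $\eta$, the sum of $b_t$ in (B.6) absorbs the first contribution. □

Sum Proposition B.4 over coordinates, and use (A.1) with $\|g_{t+1}-g_t\|\le\|\Delta_t\|$. This gives
$$f(x_{T+1})-f(x_1)\le-\Big(\frac1{4\gamma}-\frac12-\frac{C\gamma\theta^5}{h^2}\Big)E_T+\frac{C\gamma\theta^5}{h^2}\|g_1\|^2.$$
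By Lemma A.1, Adam converges whenever
$$\gamma\le c\min\{1,\ h\theta^{-5/2}\}.\tag{B.7}$$

## C Objectives That Adam Climbs

### C.1 Realizing a gradient sequence

We use the following extension theorem (Azagra et al., 2018). Suppose values $F(y)$ and gradients $G(y)$ are prescribed on an arbitrary set $\mathcal E\subset\mathbb R^d$, and that they satisfy (A.2) for all pairs of points in $\mathcal E$. Put
$$Q(x)=\inf_{y\in\mathcal E}\big\{F(y)+\langle G(y),x-y\rangle+\tfrac12\|x-y\|^2\big\}.$$
Then $f=\mathrm{conv}(Q+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$ has a 1-Lipschitz gradient and matches the data. Here $\mathrm{conv}$ denotes the convex envelope.

Let $F_*=\inf_{\mathcal E}(F-\frac12\|G\|^2)$. Since $Q\ge F_*$ and $F_*+\frac12\|\cdot\|^2$ is convex, this extension satisfies $f\ge F_*$.

**Lemma C.1 (Realization).** *Let $d\le2$ and $\epsilon>0$. Feed Adam a prescribed sequence with $\|g_t\|\le G$, and put $F_t=\sum_{j<t}\langle g_j,\Delta_j\rangle$. Suppose that $m_t\ge0$ coordinatewise and that*
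$$\inf_t\|\Delta_t\|>0,\qquad \|g_{t+1}-g_t\|\le\|\Delta_t\|/32,\qquad F_t\ge-A.$$
*Then there are $\varrho>0$ and $f\in\mathcal F_1$ with $f\ge-A-2G^2$ such that $f(x)=F_t+\langle g_t,x-x_t\rangle$ whenever $\|x-x_t\|<\varrho$. In particular, every start within $\varrho$ of $x_1$ produces a translate of the prescribed trajectory.*

*Proof.* Take $\varrho=\min\{G,\inf_t\|\Delta_t\|/10\}$ and prescribe the stated affine data on the balls. Within one ball, (A.2) is immediate.

Let $x$ and $y$ lie in balls $i<t$, and put $\ell=\sum_{j=i}^{t-1}\|\Delta_j\|$. All steps lie in one orthant, so $\|x_t-x_i\|\ge\ell/\sqrt2$ and $\|y-x\|\ge\ell/2$. The vectors $g_i,\dots,g_t$ are within $\ell/32$ of each other. Following the path $x,x_i,\dots,x_t,y$ gives
$$\big|F(y)-F(x)-\tfrac12\langle g_i+g_t,y-x\rangle\big|\le\frac{\ell(\ell+2\varrho)}{32}\le\frac{\ell^2}{16}-\frac14\Big(\frac\ell{32}\Big)^2.$$
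Thus (A.2) holds in both directions. Apply the extension theorem. □

### C.2 Learning rates above four

**Lemma C.2.** *If $\gamma>4$, Adam climbs some scalar $f\in\mathcal F_1$.*

*Proof.* Choose $g>0$ with $\gamma/(1+g)>4$, and prescribe $g_t=g$. The iterates move left, and $|\Delta_t|\to\gamma g/(1+g)>4g$.

Take a small $\varrho<\inf_t|\Delta_t|/2$. Define $f'$ as the constant $g$ minus a tent with slopes $\pm1$ on each interval $[x_{t+1}+\varrho,\ x_t-\varrho]$. Then
$$f(x_{t+1})-f(x_t)=-g|\Delta_t|+\tfrac14(|\Delta_t|-2\varrho)^2,$$
which has a positive limit when $\varrho$ is small. The steps and $f'$ are bounded, and $f$ increases to the right of $x_1$. Hence $f$ is bounded below. Starts within $\varrho$ of $x_1$ give translated trajectories. □

This completes the proof of Theorem 2.

### C.3 Cliff, plateau and bank

In this subsection $L=1$, and $\epsilon\in(0,1]$ is arbitrary.

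**Lemma C.3 (Staircase).** *For each $\rho_1>4$ there are $n_0,c_1,C_1>0$ with the following property. Suppose an integer $n\ge n_0$ satisfies*
$$\beta^n\ge e^{-1},\qquad \beta_2^n\le e^{-\rho_1},\qquad \Lambda:=\gamma hn^2\ge C_1.$$
*Then there are a scalar $f\in\mathcal F_1$ and a point $x_1$ with $f(x_1)-\inf f\le C_1\Lambda$ such that, from all starts near $x_1$,*
$$\liminf_T\frac{f(x_T)}T\ge\frac{c_1\Lambda}n,\qquad \liminf_T\frac1T\sum_{t\le T}|g_t|\ge1.$$

*Proof.* Fix an integer $S\ge3$, chosen below in terms of $\rho_1$. Put
$$\tau=e^{-(\rho_1-2)S},\qquad G=e^S/\tau,\qquad n_0=1/\tau,\qquad \ell=\lceil\tau n\rceil,\qquad m_*=e^{-4}hn.$$
Then $\tau n\le\ell\le2\tau n\le n/2$. Write $\mathrm{tri}_k(j)=\min\{j,2k-j\}/k$ for $1\le j\le2k$. This sequence sums to $k$.

**The gradients.** Begin with $g_t=A\min\{1,2-t/n\}$ for $t\le2n$, where $A$ is chosen so that $m_{2n}=m_*$. Then $e^{-4}/2\le A\le e^{-2}$, and $m_t\ge m_*/(2e^2)$ for $n\le t\le2n$. Afterwards, repeat the following cycle, whose length $P$ is at most $(S+3)n$:

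- a cliff, with gradients $G\,\mathrm{tri}_\ell$;
- a plateau of $Sn$ zero gradients;
- a bank, with gradients $-H\,\mathrm{tri}_n$.

Choose $H$ so that the momentum returns to $m_*$:
$$hH\sum_i\beta^{2n-i}\mathrm{tri}_n(i)=hG\sum_j\beta^{P-j}\mathrm{tri}_\ell(j)-(1-\beta^P)m_*.$$
The right side lies between $(e^{-3}-e^{-4})hn$ and $hG\ell\beta^{2n}$. Hence $e^{-4}\le H\le G\ell/n$.

On the cliff and plateau, $m_t\ge\beta^Pm_*$. At step $i$ of the bank, solving the recursion backward gives
$$m\ge m_*+hH\sum_{i'>i}\mathrm{tri}_n(i').\tag{C.1}$$
Thus $m_t>0$ for all $t\ge1$, and $m_t\ge e^{-S-3}m_*$ for $t\ge n$.

**Height lost on a cliff.** Index the steps of the cliff by $j$. By concavity, the gradients with indices in $(j/2,j]$ are at least $g_j/2$. Therefore
$$v_j\ge\tfrac14(1-\beta_2^{j/2})g_j^2\ge\frac j{8n}g_j^2,\qquad \sum_jg_jw_j\le3\sum_{j\le2\ell}\sqrt{n/j}\le12n\sqrt\tau.$$
Also $m_j\le m_*+hG\ell\le3e^Shn$. Hence the height $F_t$ of Lemma C.1 falls by at most
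$$36\Lambda e^S\sqrt\tau=36\Lambda e^{-(\rho_1-4)S/2}.\tag{C.2}$$

**Height gained on a bank.** Write $\beta_2^n=e^{-y}$, so that $y\ge\rho_1$. During a bank, all earlier cliffs together contribute to $v_t$ at most
$$G^2(1-\beta_2^{2\ell})\sum_{l\ge1}\beta_2^{lSn}\le8G^2\tau\,ye^{-yS}\le8\rho_1.$$
Here we used $G^2\tau=e^{\rho_1S}$ and the fact that $ye^{-yS}$ decreases for $y\ge1$. All other gradients have magnitude at most $\max\{H,1\}$. Since $H\ge e^{-4}$, it follows that $D_t\le KH$ on the bank, where $K$ depends on $\rho_1$ but not on $S$.

By (C.1), $m\ge hHn/4$ during the first $n$ steps of the bank. The remaining steps do not lower $F_t$. Thus $F_t$ rises by at least
$$\gamma\sum_{i\le n}\frac{Hi}n\cdot\frac{hHn}4\cdot\frac1{KH}\ge\frac\Lambda{8e^4K}.\tag{C.3}$$
Fix $S$ so that (C.2) is at most half of (C.3). Every cycle then gains at least $\Lambda/(16e^4K)$.

**Realization.** During the first $2n$ steps, $m_t\le2hn$ and $v_t\ge(1-e^{-4t/n})g_t^2$. These steps therefore lose height $\mathcal O(\Lambda)$. Hence $F_t\ge-C\Lambda$ for all $t$.

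For $t<n$, we have $g_{t+1}=g_t$. For $t\ge n$,
$$|g_{t+1}-g_t|\le\frac G{\tau n},\qquad |\Delta_t|\ge\frac{e^{-S-7}\Lambda}{(1+G)n}.$$
Lemma C.1 applies once $C_1$ is large, and it gives the bounds on the gap and on the growth of $f$. The average of $|g_t|$ over a cycle is at least $G\ell/P\ge e^S/(S+3)\ge1$. □

*Proof of Theorem 3.* Take $\rho_1=(4+\rho_0)/2$ and $n=\lfloor1/\log(1/\beta)\rfloor$. For small $h$, we have $n\ge n_0$, $\beta^n\ge e^{-1}$, $\beta_2^n\le e^{-\rho_1}$ and $1/2\le hn\le1$.

Use the gradient unit $u=\gamma Lhn^2/C_1\ge\gamma L/(4C_1h)$. If $\Gamma\ge4C_1h$, the rescaled offset is at most one, and the rescaled $\Lambda$ equals $C_1$. Apply Lemma C.3. In the original units, the average gradient is at least $u$, and the loss grows at rate at least $c_1C_1u^2/(Ln)$. □

*Proof of Corollary 1.* Take $\rho_1=5$ and the gradient unit $\epsilon_0=1/(2C_1)$. Put $\gamma'=\gamma/\epsilon_0$ and $n=\lceil(C_1/(\gamma'h))^{1/2}\rceil$.

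For small $c(\beta_2)$, we have $n\ge\max\{2,n_0,5/\log(1/\beta_2)\}$ and $C_1\le\Lambda\le4C_1$. The condition $\gamma\ge8h$ gives $(hn)^2=\Lambda h/\gamma'\le1/4$, so $\beta^n\ge1/2$. Lemma C.3 applies. The gap in the original units is at most $4C_1^2\epsilon_0^2=1$. □

*Proof of Corollary 2.* Rescale so that $\epsilon=1$, and measure time $y$ in units of $1/a$. In the construction of Lemma C.3, take $\rho_1=b/a$, $\beta=e^{-1/n}$ and $\beta_2=e^{-\rho_1/n}$, and let $n\to\infty$.

The equations defining $A$ and $H$ are Riemann sums. Hence $g_{\lceil ny\rceil}$ converges locally uniformly to a Lipschitz, eventually periodic function $g(y)$ that is a positive constant on $[0,1]$. The moments converge to the solutions of $m'=g-m$ and $v'=\rho_1(g^2-v)$.

The estimates above pass to the limit. For some $c>0$, we have $m(y)\ge c$ for $y\ge1$, and $\int gm/(1+\sqrt v)\,dy\le-c$ on every cycle. The solution of $x'=-m/(a(1+\sqrt v))$ is strictly decreasing, with speed bounded below for $y\ge1$. Therefore $f'(x(y))=g(y)$ defines a Lipschitz function on $(-\infty,x(0)]$, and $f(x(y))\to\infty$. Extending $f'$ by its positive initial value makes $f$ coercive. □

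### C.4 Two coordinates in the transition window

We return to $L=\epsilon=1$.

**Lemma C.4.** *There is a universal $C_0$ such that, if $0<\theta=\rho-4\le1$ and $C_0h\theta^{-5/2}\le\gamma\le4$, Adam climbs some $f\in\mathcal F_1$ on $\mathbb R^2$.*

*Proof.* We choose a small $\eta\le1$, then a large $M\ge1$, and finally a large $C_0$. The constants $c,C$ do not depend on these choices. Put
$$n=\lceil1/h\rceil,\qquad \sigma=M/\theta,\qquad N=\lceil M/\theta\rceil,\qquad \alpha=\eta\sqrt\theta\,\sigma.$$
Since $h\le4\theta^{5/2}/C_0$, we may assume $h\le1/2$ and $n>2N$. Also $h\le1-\beta_2\le5h$.

**The trajectory.** Let $\phi$ vanish on $(-\infty,0]$ and be 4-periodic on $[0,\infty)$, with
$$\phi(y)=\begin{cases}(\sigma/N)\sin^2(\pi Ny),&0\le y\le1\quad\text{(ripple)},\\ \alpha\sin^2(\pi(y-1)/3),&1\le y\le4\quad\text{(glide)}.\end{cases}$$
This function is $C^1$. It satisfies $|\phi|,|\phi'|\le C\sigma$, and $|\phi''|\le C\sigma N$ almost everywhere. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $[0,3]$ and to zero on $[4,\infty)$. Prescribe
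$$m_t=\big(\phi(t/n-1)+\sigma(1-\beta^t)\chi(t/n),\ \ \phi(t/n-3)\big),\qquad g_t=\frac{m_t-\beta m_{t-1}}h.$$
Then $m_t\ge0$, $\|g_t\|\le C\sigma$ and $\|g_{t+1}-g_t\|\le C\sigma Nh$. For $t\le n$, the gradient is the constant $(\sigma,0)$.

For $t\ge n$, some coordinate of $m_t$ is at least $\alpha/4$. Up to time $3n$, this follows from the cutoff term. Later, one of the two arguments of $\phi$ lies in $[3/2,7/2]$ modulo $4$. All denominators are at most $C\sigma$, so for $t\ge n$,
$$\|\Delta_t\|\ge c\gamma\eta\sqrt\theta,\qquad \|g_{t+1}-g_t\|\le CM^2h/\theta^2.$$
For large $C_0$, the step conditions of Lemma C.1 hold.

**The second moment stays large.** Consider one coordinate after the cutoff has ended. On a ripple, $m$ vanishes at both ends. Since $n>2N$,
$$h^2\sum g_t^2\ge\beta\sum(m_t-m_{t-1})^2=\frac{\beta n\sigma^2}{2N^2}\sin^2\frac{\pi N}n\ge\frac{\sigma^2}n.$$
Ripples recur every $4n$ steps, and $\beta_2^{5n}\ge c$. Hence $c\sigma\le s_t\le D_t\le C\sigma$ for all large $t$.

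**Work over a period.** At the ends of a period $m=0$, so (A.3) has no boundary terms. We bound its remaining terms, using $k_t=w_{t-1}w_t(D_t-\beta^2D_{t-1})$.

On a ripple, $s_t-s_{t-1}\le Ch\sigma$, so $k_t\le Ch/\sigma$. Thus
$$\sum_{\rm ripple}m_{t-1}^2k_t\le C\sigma/N^2\le C\theta^2\sigma/M^2.$$

On a glide, $|g_t|\le C\alpha$, so $s_t\le\sqrt{\beta_2}\,s_{t-1}+C\eta^2\theta h\sigma$. Since $\beta^2-\sqrt{\beta_2}\ge c\theta h$,
$$D_t-\beta^2D_{t-1}\le2h-c\theta h\sigma+C\eta^2\theta h\sigma.$$
For small $\eta$ and large $M=\theta\sigma$, this gives $k_t\le-c\theta h/\sigma$. The sum of $m_{t-1}^2$ over the glide is $3n\alpha^2/2$. Hence
$$\sum_{\rm glide}m_{t-1}^2k_t\le-c\eta^2\theta^2\sigma.$$

Finally, $h^2\sum g_t^2w_t\le Ch\sigma\le C\theta^2\sigma/C_0$ over the period. Altogether,
$$2h\sum_{\rm period}g_tm_tw_t\le\theta^2\sigma\Big(-c\eta^2+\frac C{M^2}+\frac C{C_0}\Big)<0$$
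for large $M$ and $C_0$.

Each coordinate therefore raises $F_t$ by at least a fixed positive amount in every late period. The increments of $F_t$ are bounded, so $F_t$ is bounded below and $\liminf F_t/t>0$. Lemma C.1 completes the proof. □

### C.5 Parameter coverage

*Proof of Theorem 1.* Write $\theta=\rho-4$.

(a) If $\theta\le0$, apply Theorem 2. If $\theta>1/256$ or $h>1/2$, then $\Psi$ is at most a universal multiple of $h$, and Lemma B.1 applies. In the remaining case, $\Psi\le5^{5/2}\min\{1,h\theta^{-5/2}\}$, and (B.7) applies.

(b) Take $C>4$. If $\Gamma>4$, apply Lemma C.2. Otherwise $\Psi<1$, so $\theta>0$ and
$$Ch(\rho/\theta)^{5/2}\le\Gamma\le4.$$
If $\theta\le1$, Lemma C.4 applies for $C\ge C_0$. If $\theta>1$, then $h\le4/C$ and $\Gamma\ge Ch$. For large $C$, Theorem 3 applies with $\rho_0=5$. □
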